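# Tight limits of black-box generalization bounds for ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional conditional mutual information ($f$-CMI) can be estimated by retraining when it is measured on one pair of examples, and it is subadditive over an ensemble when it is measured on the whole sample. We show that no comparably tight generalization bound, information-theoretic or otherwise, has both properties. Suppose that $k\ge2$ learners have $f$-CMI at most $b_1\ge\dots\ge b_k\ge1$ on $n$ examples, and that each is examined separately with $N$ training runs. In the worst case, the smallest generalization gap that can be certified for their majority vote is, up to universal constants,
$$\min\left\{1,\ \sqrt{\frac{b_1+\dots+b_k}{n}}+\frac{b_2+\dots+b_k}{\log N}\right\}.$$
Under the learning with errors assumption, the obstruction persists for polynomial-time procedures that read the learners' source code. We also find the best ensemble bound obtainable from $f$-CMI on subsets of each size.

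## 1 Introduction

A generalization bound is most useful when it can be evaluated for a given algorithm and reused when that algorithm becomes part of a larger one. Bounds based on the information in the trained model [1, 2] are easy to reuse, since information is subadditive over algorithms run with independent seeds. They are hard to evaluate.

Harutyunyan, Raginsky, Ver Steeg and Galstyan [3] proposed measuring the information in predictions. Their tightest bound involves one pair of examples at a time and can be estimated by retraining a black-box algorithm. They also bound the generalization gap of an ensemble by the $f$-CMI of its members, but only with information measured on the whole sample. They point out that the argument breaks down for proper subsets [3, Sec. 4.1]. This leaves open whether a better argument, or a different quantity, gives an ensemble bound that can also be estimated.

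This work answers both questions. We first show that subsets of size $m$ control an ensemble of $k$ members only if $k(n-m)=o(n)$ (Sec. 2). We then allow arbitrary procedures that run each member $N$ times, and determine the best guarantee they can give (Sec. 3). It exceeds the bound of [3] by a term of order $(b_2+\dots+b_k)/\log N$, which does not decay with $n$. The member with the largest information is exempt from this term. Thus a single learner is easy to certify, while two can be exponentially hard.

We apply these results to show that every bound that is as tight as $f$-CMI and adds up over a majority vote needs $e^{\Omega(n)}$ runs to estimate. Under a standard cryptographic assumption, it also cannot be estimated in polynomial time from source code (Sec. 4).

## 2 Ensemble bounds from subsets

We begin with notation and the bounds of [3], and then determine how far their ensemble bound extends to subsets. Proofs are collected in Appendix A.

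**Preliminaries.** Logarithms are natural. A learner $f$ maps a training set $z\in(\mathcal X\times\mathcal Y)^n$, an input $x$ and a seed $r$ to a prediction $f(z,x,r)$ in a finite set $\mathcal K$. The loss $\ell$ takes values in $[0,1]$.

The supersample $\tilde Z=(\tilde X,\tilde Y)$ is an $n\times2$ array of i.i.d. examples from $\mathcal D$. An independent uniform split $S\in\{0,1\}^n$ selects the training set $\tilde Z_S$, and $R$ is an independent seed, uniform on $[0,1]$. We write $W=f(\tilde Z_S,\cdot,R)$ for the trained predictor and $F\in\mathcal K^{n\times2}$ for its predictions on $\tilde X$.

For a position $\omega\in[n]\times\{0,1\}$, let $\sigma_\omega(S)=-1$ if $\omega$ is selected for training, and $\sigma_\omega(S)=1$ otherwise. The expected difference between population and empirical risk is
$$\operatorname{gap}(f)=\mathbb E\Big[\frac1n\sum_\omega\sigma_\omega(S)\,\ell(F_\omega,\tilde Y_\omega)\Big].\tag{1}$$
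For $u\subseteq[n]$, let $F_u$ denote the rows of $F$ in $u$, and set
$$\operatorname{fCMI}(f,u)=I(F_u;S_u\mid\tilde Z),\qquad \operatorname{fCMI}(f)=\operatorname{fCMI}(f,[n]).$$
Data processing gives $\operatorname{fCMI}(f,u)\le I(W;S_u\mid\tilde Z)\le H(W)$.

An ensemble $g(f_1,\dots,f_k)$ trains its members on the same data with independent seeds, and applies $g:\mathcal K^k\to\mathcal K$ to their predictions at each input. All our examples use binary classification, the 0-1 loss and the majority vote $\operatorname{Maj}$, which outputs 1 when more than $k/2$ members do.

**Theorem 2.1** (Thm. 3.1 and Sec. 4.1 of [3]). *If $U$ is a uniformly random subset of $[n]$ of size $m$, then*
$$|\operatorname{gap}(f)|\le\mathbb E_{u\sim U}\sqrt{\frac2m\operatorname{fCMI}(f,u)}.\tag{2}$$
*Moreover,*
$$|\operatorname{gap}(g(f_1,\dots,f_k))|\le\sqrt{\frac2n\sum_{j=1}^k\operatorname{fCMI}(f_j)}.\tag{3}$$

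In [3] the expectation over $\tilde Z$ can also be taken outside the square root. That makes the members' bounds smaller, so our counterexamples apply to that version too.

Subadditivity extends to subsets if one pays for the rows that are left out.

**Theorem 2.2.** *For every ensemble and every $u\subseteq[n]$ of size $m$,*
$$\operatorname{fCMI}(g(f_1,\dots,f_k),u)\le\sum_{j=1}^k\operatorname{fCMI}(f_j,u)+(k-1)(n-m)\log2.$$

The extra term is large, but it reflects actual overfitting.

**Theorem 2.3.** *Let $k\ge2$ and $1\le m<n$. There are a distribution $\mathcal D$ and deterministic learners $f_1,\dots,f_k$, invariant to the order of the examples, such that*
$$\operatorname{fCMI}(f_j,u)\le I(W_j;S_u\mid\tilde Z)\le2^{-\lfloor(n-m)/2\rfloor}\quad\text{for all }j\text{ and all }|u|\le m,$$
*and*
$$\operatorname{gap}(\operatorname{Maj}(f_1,\dots,f_k))\ge\frac1{16}\min\left\{1,\sqrt{\frac{(k-1)(n-m)}n}\right\}.$$

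Together with (2), these theorems settle the subset question. Among members with at most one nat of $f$-CMI on every subset of size $m<n$, the largest ensemble gap is of order $\min\{1,\sqrt{k(n-m)/n}\}$.

In particular, three learners can each reveal only $2^{-\lfloor n/4\rfloor}$ nats about any half of the split while their vote has gap at least $1/16$. The information bound holds for the entire predictor. It therefore also covers the later evaluated and loss-difference variants of CMI [4, 5].

**Remark 1.** The failure also occurs for ensembles over seeds. Take $k=3$ and $m=\lfloor n/2\rfloor$, and let $f$ run one of $f_1,f_2,f_3$, chosen uniformly by its seed. Conditioning on the seed shows that $f$ obeys the same information bound. Three copies of $f$ choose distinct members with probability $2/9$. Otherwise their vote equals a single member, and each member of our construction has gap zero. The vote over three seeds thus has gap at least $1/72$.

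## 3 Certifying an ensemble from runs of its members

Theorem 2.3 excludes particular quantities. To treat all quantities at once, we allow any procedure that examines the members separately. In a *run* of $f$, the procedure submits a training set $z$ and a seed $r$ of its choice, and receives the whole predictor $f(z,\cdot,r)$.

**Definition 3.1.** Fix $n$, a binary classification distribution $\mathcal D$ on a finite domain, and budgets $b=(b_1,\dots,b_k)$. An *$N$-run scheme* consists of $k$ audits, which use independent coins, and a decision rule. Audit $j$ makes at most $N$ adaptively chosen runs of $f_j$ and writes a report. The rule reads the reports and accepts or rejects. The scheme *certifies* $\gamma$ if, for all binary-valued learners $f_1,\dots,f_k$,

1. it accepts with probability at least $4/5$ whenever $\operatorname{fCMI}(f_j)\le b_j$ for all $j$;
2. it accepts with probability at most $1/5$ whenever $|\operatorname{gap}(\operatorname{Maj}(f_1,\dots,f_k))|>\gamma$.

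Let $\Gamma(n,N,b)$ be the supremum over $\mathcal D$ of the infimum of the values certified by $N$-run schemes.

A scheme may know $\mathcal D$, write reports of any length and use unlimited computation. It need not estimate any information quantity. Any ensemble bound assembled from separately estimated properties of the members gives such a scheme. The following is our main result.

**Theorem 3.1.** *There are universal constants $c_0,C_0>0$ with the following property. Let $n\ge1$, $N\ge2$, $k\ge2$ and $b_1\ge\dots\ge b_k\ge1$. Put $B=b_1+\dots+b_k$ and $B'=B-b_1$. Then*
$$c_0\min\left\{1,\sqrt{\frac Bn}+\frac{B'}{\log N}\right\}\le\Gamma(n,N,b)\le\min\left\{1,\sqrt{\frac{2B}n}+\frac{C_0B'}{\log N}\right\}.$$

The term $\sqrt{2B/n}$ is exactly the bound (3). The other term is the cost of black-box access. For three members with a common budget $b_1=o(n)$, recovering (3) up to a constant factor is possible precisely when $\log N=\Omega(\sqrt{nb_1})$. Even with one nat per member, polynomially many runs certify only order $1/\log n$, whereas (3) gives $O(1/\sqrt n)$.

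**Remark 2.** The lower bound uses condition 1 only for deterministic, order-invariant learners with $H(W_j)\le b_j$. It therefore remains true when the budgets constrain the larger information measures of [1, 2]. It also holds when the audits share their coins, provided that each reports pass or fail and the rule accepts when all pass.

**Remark 3.** The theorem is a worst-case statement about bounds assembled from the members. If the whole ensemble can be retrained, the single-pair bound of [3] applies to it as one learner.

### 3.1 An ensemble bound that uses finitely many runs

The upper bound in Theorem 3.1 comes from a new generalization bound, valid for any finite $\mathcal K$, any loss in $[0,1]$ and any $g$. It avoids estimating the joint law of the $2n$ predictions. Since $g$ acts on one input at a time, only the law of each prediction given the split matters.

Fix $\beta>0$ and an integer $M\ge1$. A *trial* draws $\tilde Z$ and independent splits $S^1,\dots,S^M$, and runs $f$ with $M$ fresh seeds on each split. Let $\hat p_{a,\omega}$ be the empirical distribution of the $M$ predictions at position $\omega$ under split $a$. Let $F^a$ be the prediction array from the first of these runs. With the outcome of the trial held fixed, let $A$ be uniform on $[M]$.

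The first score measures how much information about $A$ is needed to reproduce the observed frequencies:
$$\Psi_\beta(f)=\min_{P_{G|A}}\left\{\frac{I(G;A)}\beta+\frac1{nM}\sum_{a,\omega}\operatorname{TV}\big(P_{G_\omega|A=a},\,\hat p_{a,\omega}\big)\right\},\qquad G\in\mathcal K^{n\times2}.$$
Here TV is total variation distance.

The second score measures how much overfitting the rest of an ensemble could cause, less a price for the information it uses. Define vectors indexed by positions $\omega$ and predictions $\kappa\in\mathcal K$ by
$$w_a(\omega,\kappa)=\frac1n\,\sigma_\omega(S^a)\,\mathbf 1\{F^a_\omega=\kappa\}.$$
Let $\mathcal V$ be the set of 0-1 vectors with the same indices, and put
$$\Lambda_\beta(f)=\max_{P_{V|A}}\left\{\mathbb E\langle V,w_A\rangle-\frac{I(V;A)}\beta\right\},\qquad V\in\mathcal V.$$

Both scores lie in $[0,2]$ and are determined by $M^2$ runs of one learner. We count only runs, and do not claim that these optimization problems can be solved efficiently.

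**Theorem 3.2.** *For every ensemble,*
$$|\operatorname{gap}(g(f_1,\dots,f_k))|\le\mathbb E\Lambda_\beta(f_1)+\sum_{j=2}^k\mathbb E\Psi_\beta(f_j).\tag{4}$$
*Furthermore, with $K=|\mathcal K|$, every learner $f$ and every $\lambda\ge\beta$ satisfy*
$$\mathbb E\Psi_\beta(f)\le\frac{\operatorname{fCMI}(f)}\beta+\sqrt{\frac KM},\tag{5}$$
$$\mathbb E\Lambda_\beta(f)\le\frac{\operatorname{fCMI}(f)}\lambda+\frac\lambda{2n}+2e^{2\beta}\sqrt{\frac KM}.\tag{6}$$

The last term of (6) limits $\beta$ to order $\log M$, which produces $B'/\log N$ through (5). There is no such limit on $\lambda$. This is why one member is exempt.

## 4 Applications

We now derive two consequences for arbitrary complexity measures.

### 4.1 Tight, additive and estimable bounds

Let $\mu(f)$ be a real number that may depend on $f$, $n$ and $\mathcal D$ in any way. Call $\mu$ *tight* if $\mu(f)\le\sqrt{2\operatorname{fCMI}(f)/n}$ always holds. Call it *additive* if
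$$|\operatorname{gap}(\operatorname{Maj}(f_1,f_2,f_3))|\le\mu(f_1)+\mu(f_2)+\mu(f_3)$$
always holds. To *estimate* $\mu$ is to approximate it within $1/20$, with probability at least $0.95$, for every $f$ and $\mathcal D$.

**Corollary 1.** *Estimating any tight and additive $\mu$ requires $e^{\Omega(n)}$ runs.*

Each two of the three properties are achieved by a bound of [3]:

| Bound | Tight | Additive | Estimable with $O(1)$ runs |
|---|---|---|---|
| Single pair: (2) with $m=1$ | yes | no | yes |
| Whole sample: (2) with $m=n$ | yes | yes | no |
| Stability: [3, Thm. 3.2] | no | yes | yes |

The stability bound is $\frac1n\sum_i\sqrt{2I(F_i;S_i\mid S_{-i},\tilde Z)}$. It is additive because the members are independent given $(\tilde Z,S)$. It is not tight. With random labels, a learner that predicts the parity of the training labels everywhere has $f$-CMI at most $\log2$, while each stability term equals $\frac12\log2$.

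The single-pair bound is tight by [3, Proposition 3]. The single-pair and stability bounds can both be estimated by sampling, since they average information terms between a bit and a four-valued variable.

### 4.2 Access to source code

The learners behind Theorem 3.1 contain large random tables. One might hope that efficient learners with public code are easier to audit. We rule this out using the decisional learning with errors assumption [6] with polynomial modulus, in the following form.

**Assumption 1.** Fix any $\delta\in(0,1/2)$. Let $\nu=\lceil n^\delta\rceil$ and $d=n^2$, and let $q$ be the least power of two that is at least $n^7$. There is an efficiently samplable distribution $\chi$ on the integers in $[-n,n]$ with the following property. For independent uniform $\mathbf U\in\mathbb Z_q^{d\times\nu}$, uniform $\mathbf c\in\mathbb Z_q^\nu$ and $\mathbf e\sim\chi^d$, no randomized $\operatorname{poly}(n)$-time algorithm distinguishes $(\mathbf U,\mathbf U\mathbf c+\mathbf e)$ from uniform with non-negligible advantage.

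**Theorem 4.1.** *Suppose Assumption 1 holds. Fix $\varepsilon\in(0,1)$ and let $\mathcal D$ be uniform on $[n^2]\times\{0\}$. Consider a randomized polynomial-time audit that receives $1^n$ and a Boolean circuit for a deterministic learner. Suppose that every learner with $\operatorname{fCMI}(f)\le n^\varepsilon$ passes with probability at least $4/5$. Then, for all large $n$, there are three learners with polynomial-size circuits that each pass with probability at least $1/2$ and satisfy*
$$\operatorname{gap}(\operatorname{Maj}(f_1,f_2,f_3))\ge\frac12-\frac3{\sqrt n}.$$

Consequently, under Assumption 1 no tight and additive $\mu$ can be estimated from source code in polynomial time. Otherwise, pass a learner when its estimate is at most $1/10$. The three learners of Theorem 4.1 would each have $\mu\le3/20$, and their vote would have gap at most $9/20$.

## 5 Related work

The supersample setting and the subadditivity of whole-sample CMI are due to Steinke and Zakynthinou [2]. Bounds from individual examples and subsets appear in [7, 8]. They were carried over to predictions in [3] and to losses in [4, 5]. Many known limitations show that the information must be large for particular algorithms or problems [9, 10, 11]. Gastpar et al. [12] limit what can be estimated from one sample of an unknown distribution. In Theorem 3.1 the information is small, the distribution is known, and each member's own gap is easy to estimate.

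Two counterexamples are close to Theorem 2.3. Harutyunyan, Ver Steeg and Galstyan [13] use parities to show that single-example information does not control the squared gap. Subsets of size two repair that failure, whereas no fixed fraction $m/n<1$ suffices for ensembles. Nissim et al. [14] show that post hoc generalization fails to compose for $O(\log n)$ algorithms, and that its computational version fails for two. We borrow from that work the idea of using the sample's own randomness as a one-time pad. Our analysis of the pad is the collision argument of the leftover hash lemma [15].

McAllester and Stratos [16] prove that $N$ samples cannot certify more than $O(\log N)$ nats of mutual information. One step of our lower bound is the same birthday argument. Hardness of estimating information does not by itself limit generalization bounds, since an easier surrogate may exist. For a single learner, [3] provides one. To our knowledge, Theorem 3.1 is the first result that excludes all surrogates for ensembles, and the first to give the optimal dependence on the number of runs.

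The score $\Psi_\beta$ is an empirical relative of the rate-distortion bounds of Sefidgaran et al. [17]. Theorem 4.1 uses the notion of a lossy function [18] and the low-rank-plus-noise matrices of [19, 20]. Moitra, Mossel and Sandon [21] give a different cryptographic obstruction, to checking whether a single trained model generalizes.

## A Auxiliary results and proofs

We first record two standard facts and two ingredients shared by the constructions.

**Fact 1** (Donsker–Varadhan). *For distributions $P,Q$ on a finite set and a real function $\psi$,*
$$\mathbb E_P\psi\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^\psi.$$

**Fact 2** (symmetrization and contraction; Lemmas 26.2 and 26.9 of [22]). *Let $w_1,\dots,w_M$ be i.i.d., let $\epsilon_1,\dots,\epsilon_M$ be independent uniform signs, and let $\mathcal F$ be a uniformly bounded class of functions. Put $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{\phi\in\mathcal F}\frac1M\sum_a\epsilon_a\phi(w_a)$. Then*
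$$\mathbb E\sup_{\phi\in\mathcal F}\Big(\frac1M\sum_a\phi(w_a)-\mathbb E\phi(w_1)\Big)\le2\operatorname{Rad}(\mathcal F).$$
*If $\psi$ is $L$-Lipschitz on an interval containing the values of all $\phi\in\mathcal F$, then $\operatorname{Rad}(\psi\circ\mathcal F)\le L\operatorname{Rad}(\mathcal F)$.*

**Lemma 1.** *Suppose that the input falls in one of $d\le n$ equally likely cells and that the label is an independent fair bit. Let $J_c$ be the majority training label in cell $c$, with ties resolved as 0. The learner that predicts $J_c$ on cell $c$ has gap at least $\frac14\sqrt{d/n}$.*

*Proof.* Let $n_c$ be the number of training examples in cell $c$, and let $\xi_c$ be the number labeled 1 minus the number labeled 0. The learner makes $(n_c-|\xi_c|)/2$ training errors in that cell, and its population risk is $1/2$. Its gap is therefore $\frac d{2n}\mathbb E|\xi_1|$.

The variable $\xi_1$ is a sum of $n$ i.i.d. symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/d$. Hence $\mathbb E\xi_1^2=n/d$ and $\mathbb E\xi_1^4\le n/d+3(n/d)^2\le4(n/d)^2$. Hölder's inequality gives
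$$\mathbb E|\xi_1|\ge\frac{(\mathbb E\xi_1^2)^{3/2}}{(\mathbb E\xi_1^4)^{1/2}}\ge\frac12\sqrt{\frac nd}.\qquad\square$$

**Default votes.** Let $h=\lfloor k/2\rfloor$. For $t\in[h]$, members $2t-1$ and $2t$ form *couple* $t$, and their default votes are 1 and 0 respectively. If $k$ is odd, the remaining member always votes 0. The majority outputs 1 exactly when at least $h+1$ votes are 1. It therefore outputs 0 when all votes are default. If one couple votes $(y,y')$ and all other votes are default, it outputs $y\wedge y'$.

### A.1 Proof of Theorem 2.2

All information terms in this proof are conditional on $\tilde Z$. Let $\Phi_j$ be the predictions of $f_j$ on the rows in $u$. The $\Phi_j$ are independent given $(\tilde Z,S)$. Hence, for $j\ge2$,
$$I(\Phi_j;S_u\mid\Phi_{<j})\le I(\Phi_j;S,\Phi_{<j})=I(\Phi_j;S)\le I(\Phi_j;S_u)+(n-m)\log2.$$
The last step uses the chain rule and $H(S\mid S_u)=(n-m)\log2$. Summing over $j\ge2$ and adding $I(\Phi_1;S_u)$ bounds $I(\Phi_1,\dots,\Phi_k;S_u)$. The ensemble's predictions on these rows are a function of $(\Phi_1,\dots,\Phi_k)$, so data processing completes the proof. $\square$

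### A.2 Proof of Theorem 2.3

**Construction.** Let $\bar m=n-m$, $L=\lceil\bar m/2\rceil$ and $d=\min\{n,hL\}$. An input consists of a cell in $[d]$ and a tag $T\in\{0,1\}^d$. The cell, tag and label are independent and uniform. Partition the cells into $h$ possibly empty blocks of size at most $L$.

Let $P\in\{0,1\}^d$ be the bitwise XOR of all training tags, and let $J_c$ be as in Lemma 1. On a cell $c$ in block $t$, member $2t-1$ predicts $P_c$ and member $2t$ predicts $P_c\oplus J_c\oplus1$. All other votes are default.

**The gap.** The majority predicts $P_c\wedge J_c$ on cell $c$. The vector $P$ is uniform and independent of all cells and labels. So on each cell the majority predicts $J_c$ or 0 with equal probability, independently of those data. Constant predictions contribute no gap. By Lemma 1, the gap is at least $\frac18\sqrt{d/n}$, and $hL\ge(k-1)\bar m/4$ gives the claimed bound.

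Each member's predictor is independent of the cells and labels. Each member therefore has gap zero, as used in Remark 1.

**The information.** The unpaired member, if there is one, is constant. For any other member, identify its predictor $W$ with its values on its block, which has some size $L'\le L$. Write $W(s)$ for this vector under split $s$.

Condition on all cells and labels of $\tilde Z$. For $s\ne s'$, the vector $W(s)\oplus W(s')$ is a constant XORed with the restriction to the block of
$$\bigoplus_{i:\,s_i\ne s_i'}(T_{i,0}\oplus T_{i,1}).$$
It is therefore uniform on $\{0,1\}^{L'}$.

Let $|u|\le m$. Let $S'$ agree with $S$ on $u$ and be drawn afresh elsewhere. Then
$$\Pr(W(S)=W(S'))\le2^{-\bar m}+2^{-L'}.$$
The left side is the average collision probability of $W$ given $(\tilde Z,S_u)$. Shannon entropy is at least the negative logarithm of the collision probability. By Jensen's inequality, $H(W\mid\tilde Z,S_u)\ge-\log(2^{-\bar m}+2^{-L'})$. Since $H(W\mid\tilde Z)\le L'\log2$,
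$$I(W;S_u\mid\tilde Z)\le\log(1+2^{L'-\bar m})\le2^{-\lfloor\bar m/2\rfloor}.\qquad\square$$

### A.3 Proof of the lower bound in Theorem 3.1

We bound $\Gamma$ from below by each of the two terms separately.

**The first term.** Use the distribution of Lemma 1 with $d=\min\{n,\sum_j\lfloor b_j\rfloor\}$. Assign each cell to one member, giving member $j$ at most $\lfloor b_j\rfloor$ cells. On cell $c$, its owner predicts $J_c$, a fixed set of $h$ other members predict 1, and the rest predict 0.

Then $H(W_j)\le b_j$, so the tuple must be accepted with probability at least $4/5$. Its majority predicts $J_c$. Lemma 1 and $\lfloor b_j\rfloor\ge b_j/2$ give
$$\Gamma\ge\frac14\min\left\{1,\sqrt{\frac B{2n}}\right\}.\tag{7}$$

**The second term.** Put
$$h'=\min\{h,N\},\qquad Q=20N^3,\qquad\Sigma=\sum_{t\le h'}b_{2t},\qquad p=\min\left\{1,\frac{0.3\,\Sigma}{\log Q}\right\}.$$
We will prove
$$\Gamma\ge p/2.\tag{8}$$
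This suffices. If $h'=h$, then $\Sigma\ge B'/2$ because the budgets are sorted. Otherwise $\Sigma\ge N$. Also $\log Q\le8\log N$ and $N\ge\log N$. Hence $p\ge\frac1{54}\min\{1,B'/\log N\}$, and averaging (7) and (8) gives the lower bound.

To prove (8), fix $\gamma<p/2$. Let $\mathcal D$ be uniform on $\mathbb Z_d\times\{0\}$, where $d$ is sufficiently large in terms of $n,N,b$ and $\gamma$ only. Suppose that an $N$-run scheme certifies $\gamma$ for this distribution.

Our learners ignore labels, seeds and order, so we identify a query with the multiset $z$ of its $n$ inputs. Let $\mathbf 1_z\in\{0,1\}^{\mathbb Z_d}$ indicate the points that occur in $z$.

For $t\le h'$, put $p_t=pb_{2t}/\Sigma$ and choose disjoint sets $E_t\subseteq\mathbb Z_d$ of size $\lfloor p_td\rfloor$. Say that $z$ *activates* couple $t$ if the sum of its elements modulo $d$ lies in $E_t$. A member whose couple is not activated casts its default vote at every input.

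We define three random tuples of learners, which differ in the predictors returned by the activated couple. All random choices are made once and built into the learners, so every realization is deterministic.

- **Compressed.** Each member has its own list of $Q$ independent uniform predictors in $\{0,1\}^{\mathbb Z_d}$, and its own independent uniform index in $[Q]$ for every $z$. It returns the indexed predictor.
- **Independent.** Member $j$ returns $P_j(z)$, where the $P_j(z)$ are independent uniform predictors.
- **Correlated.** This is the independent tuple with one change. For $z$ outside a set $\mathcal H$ defined in Step 3, member $2t$ returns $P_{2t-1}(z)\oplus\mathbf 1_z$.

*Step 1: the compressed tuple is accepted.* The sum of a random training set is uniform on $\mathbb Z_d$, so couple $t$ is activated with probability at most $p_t$. For $j\in\{2t-1,2t\}$, every realization therefore satisfies
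$$H(W_j)\le\log2+p_t\log Q\le\log2+0.3\,b_{2t}\le b_j.$$
Members outside the first $h'$ couples are constant. The acceptance probability is thus at least $4/5$.

*Step 2: the independent tuple is accepted.* Reveal the indices and list entries of the compressed tuple only when an audit needs them. Until two distinct activating queries to one member receive the same index, the answers are distributed as for the independent tuple. This holds for adaptive queries, because every new query receives a fresh index. The probability of such a collision is at most $2h'\binom N2/Q\le1/20$. So the independent tuple is accepted with probability at least $3/4$.

*Step 3: the correlated tuple is accepted.* Let $\pi_j(z)$ be the probability that audit $j$ queries $z$ when run on the independent tuple. This probability is over both the coins and the tuple, and $\sum_z\pi_j(z)\le N$. Define the deterministic set
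$$\mathcal H=\left\{z:\ \pi_{2t}(z)>\frac1{20N^2}\text{ for some }t\le h'\right\}.$$
It has at most $20N^4$ elements.

A *clash* occurs if, for some $t\le h'$, audits $2t-1$ and $2t$ query the same $z\notin\mathcal H$. For the independent tuple, the transcripts of different audits are independent. The probability of a clash is then at most
$$\sum_{t\le h'}\sum_{z\notin\mathcal H}\pi_{2t-1}(z)\pi_{2t}(z)\le\frac{h'N}{20N^2}\le\frac1{20}.$$

Now run the audits one after another and reveal predictors only when they are queried. In the correlated tuple, each of $P_{2t-1}(z)$ and $P_{2t-1}(z)\oplus\mathbf 1_z$ is uniform as long as the other has not been revealed. The two experiments can therefore be coupled to agree until the first clash. So the correlated tuple is accepted with probability at least $7/10$.

*Step 4: the correlated tuple overfits.* Let $P(z)=P_{2t-1}(z)$ if $z$ activates couple $t$, and let $P(z)$ be the zero vector if $z$ activates no couple. For $z\notin\mathcal H$, the majority predicts 0 on the points of $z$ and agrees with $P(z)$ elsewhere. Its empirical risk is then zero, and its population risk is at least $\frac1d\sum_xP(z)_x-n/d$.

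Any given multiset has probability at most $n/d$, since it must contain the first training input. Hence a random training set lies in $\mathcal H$ with probability at most $20N^4n/d$. Risks lie in $[0,1]$, so
$$\operatorname{gap}(\operatorname{Maj})\ge\frac1d\sum_{x\in\mathbb Z_d}\mathbb E_z[P(z)_x]-\frac{(1+40N^4)\,n}d.$$
Over the choice of the tuple, the $d$ variables $\mathbb E_z[P(z)_x]$ are independent and lie in $[0,1]$. Each has mean at least $(p-N/d)/2$. By Chebyshev's inequality, for large $d$ the gap exceeds $\gamma$ with probability at least $9/10$. The required $d$ does not depend on the scheme.

Condition 2 of Definition 3.1 now bounds the acceptance probability of the correlated tuple by $1/5+1/10=3/10$. This contradicts Step 3 and proves (8). $\square$

**Shared coins.** For the last claim of Remark 2, take $\mathcal H=\varnothing$. Steps 1, 2 and 4 do not use independence of the coins. The odd-numbered members have the same joint law in the independent and correlated tuples. Their audits therefore all pass on the correlated tuple with probability at least $3/4$. The same holds for the even-numbered members. All audits pass with probability at least $1/2>3/10$, which gives the same contradiction.

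### A.4 Proof of Theorem 3.2

**Proof of (4).** Only expectations of the scores appear in (4). We may therefore give the $k$ trials the same supersample and splits, with independent seeds. Let $F^a$ and $w_a$ come from the trial of $f_1$, and let $\hat p^j_{a,\omega}$ come from that of $f_j$.

For a family $q=(q^j_{a,\omega})_{j\ge2}$ of distributions on $\mathcal K$, define
$$\Delta(q)=\frac1{nM}\sum_{a,\omega}\sigma_\omega(S^a)\ \mathbb E_{\kappa_j\sim q^j_{a,\omega}}\,\ell\big(g(F^a_\omega,\kappa_2,\dots,\kappa_k),\tilde Y_\omega\big),$$
where $\kappa_2,\dots,\kappa_k$ are independent. Given the supersample and splits, the trials of different members are independent, and each $\hat p^j_{a,\omega}$ is unbiased. Multilinearity and (1) give
$$\mathbb E\Delta(\hat p)=\operatorname{gap}(g(f_1,\dots,f_k)).$$

Fix the outcomes of all trials. For $j\ge2$, let $G^j$ attain the minimum in $\Psi_\beta(f_j)$, and take these variables independent given $A$. Let $q^j_{a,\omega}$ be the law of $G^j_\omega$ given $A=a$. Let $\delta_j$ be the total variation term, so that $\Psi_\beta(f_j)=I(G^j;A)/\beta+\delta_j$. Total variation is subadditive over products and the loss lies in $[0,1]$. Therefore
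$$|\Delta(\hat p)-\Delta(q)|\le\sum_{j\ge2}\delta_j.$$

Generate $V\in\mathcal V$ from $G^2,\dots,G^k$ by letting $V(\omega,\kappa)$ be a Bernoulli variable with mean $\ell(g(\kappa,G^2_\omega,\dots,G^k_\omega),\tilde Y_\omega)$. Then $\mathbb E\langle V,w_A\rangle=\Delta(q)$. The coordinates of each $w_a$ sum to zero, so $\mathbb E\langle\mathbf 1-V,w_A\rangle=-\Delta(q)$. Both $V$ and $\mathbf 1-V$ are admissible in the definition of $\Lambda_\beta(f_1)$. Hence
$$|\Delta(q)|\le\Lambda_\beta(f_1)+\frac{I(V;A)}\beta\le\Lambda_\beta(f_1)+\sum_{j\ge2}\frac{I(G^j;A)}\beta,$$
by data processing and conditional independence. Thus $|\Delta(\hat p)|\le\Lambda_\beta(f_1)+\sum_{j\ge2}\Psi_\beta(f_j)$. Taking expectations proves (4).

**Proof of (5).** Condition on $\tilde Z=\tilde z$. Let $P_s$ be the law of $F$ given $S=s$, and let $\bar P$ be its average over $s$. In the definition of $\Psi_\beta$, choose $P_{G|A=a}=P_{S^a}$. Then
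$$I(G;A)\le\frac1M\sum_a\operatorname{KL}(P_{S^a}\|\bar P).$$
The right side has expectation $I(F;S\mid\tilde Z=\tilde z)$.

Each $\hat p_{a,\omega}$ is the empirical distribution of $M$ independent draws from $P_{G_\omega|A=a}$. By Cauchy–Schwarz, its expected total variation error is at most $\frac12\sqrt{K/M}$. There are $2nM$ such terms. Averaging over $\tilde z$ proves (5).

**Proof of (6).** Again condition on $\tilde Z=\tilde z$. The vectors $w_a=w(F^a,S^a)$ are i.i.d., where for $v\in\mathcal V$,
$$\langle v,w(F,S)\rangle=\frac1n\sum_{i=1}^n(-1)^{S_i}\Big(v\big((i,1),F_{i,1}\big)-v\big((i,0),F_{i,0}\big)\Big)\in[-1,1].\tag{9}$$
For a distribution $\pi$ on $\mathcal V$, put
$$\phi_\pi(w)=\frac1\beta\log\mathbb E_{v\sim\pi}e^{\beta\langle v,w\rangle}.$$
Apply Fact 1 to each $P_{V|A=a}$, with the marginal law of $V$ as the reference distribution, and average over $a$. This gives
$$\Lambda_\beta(f)\le\sup_\pi\frac1M\sum_a\phi_\pi(w_a).\tag{10}$$

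We first bound the mean of $\phi_\pi$ for a fixed $\pi$. Let $\bar S$ be an independent copy of $S$. Jensen's inequality with $\lambda\ge\beta$, followed by Fact 1, gives
$$\lambda\,\mathbb E\phi_\pi(w_1)\le\mathbb E\log\mathbb E_{v\sim\pi}e^{\lambda\langle v,w(F,S)\rangle}\le I(F;S\mid\tilde Z=\tilde z)+\log\mathbb E_{F,\bar S}\,\mathbb E_{v\sim\pi}e^{\lambda\langle v,w(F,\bar S)\rangle}.$$
For fixed $v$ and $F$, equation (9) shows that $\langle v,w(F,\bar S)\rangle$ is a sum of $n$ independent signs with coefficients of size at most $1/n$. The last logarithm is therefore at most $\lambda^2/(2n)$, and
$$\sup_\pi\mathbb E\phi_\pi(w_1)\le\frac{I(F;S\mid\tilde Z=\tilde z)}\lambda+\frac\lambda{2n}.\tag{11}$$

Next we bound the deviation from the mean uniformly in $\pi$. The map $t\mapsto\beta^{-1}\log t$ is $(e^\beta/\beta)$-Lipschitz on $[e^{-\beta},e^\beta]$. The map $t\mapsto e^{\beta t}$ is $\beta e^\beta$-Lipschitz on $[-1,1]$. Taking a convex hull does not change Rademacher complexity. Two applications of contraction give
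$$\operatorname{Rad}\{\phi_\pi\}\le\frac{e^\beta}\beta\operatorname{Rad}\{e^{\beta\langle v,\cdot\rangle}:v\in\mathcal V\}\le e^{2\beta}\operatorname{Rad}\{\langle v,\cdot\rangle:v\in\mathcal V\}.$$

Let $M_{\omega,\kappa}$ count the indices $a$ with $F^a_\omega=\kappa$, so that $\sum_\kappa M_{\omega,\kappa}=M$. Conditional on the $w_a$,
$$\mathbb E_\epsilon\max_{v\in\mathcal V}\frac1M\sum_a\epsilon_a\langle v,w_a\rangle=\frac1M\sum_{\omega,\kappa}\mathbb E_\epsilon\Big(\sum_a\epsilon_aw_a(\omega,\kappa)\Big)_+\le\frac1{2nM}\sum_{\omega,\kappa}\sqrt{M_{\omega,\kappa}}\le\sqrt{\frac KM}.$$
By symmetrization, the expectation of the right side of (10) exceeds the bound in (11) by at most $2e^{2\beta}\sqrt{K/M}$. Averaging over $\tilde z$ proves (6). $\square$

### A.5 Proof of the upper bound in Theorem 3.1

Always accepting certifies 1. Since $B'\ge1$, this handles $N<8$ once $C_0\ge\log8$. For $N\ge8$, put
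$$M=\lfloor N^{1/3}\rfloor,\qquad\lambda=\sqrt{2nB},\qquad\beta=\min\left\{\lambda,\tfrac18\log M\right\}.$$
Each audit performs $M$ independent trials, using $M^3\le N$ runs. Audit 1 reports its average $\Lambda_\beta$, and every other audit reports its average $\Psi_\beta$. Let $\hat\gamma$ be the sum of the reports.

The scores lie in $[0,2]$, so $\operatorname{Var}\hat\gamma\le k/M$. With $\tau=\sqrt{5k/M}$, Chebyshev's inequality gives $|\hat\gamma-\mathbb E\hat\gamma|\le\tau$ with probability at least $4/5$.

Suppose that the budgets are met. Apply (5) and (6) with $K=2$, using $1/\beta\le1/\lambda+8/\log M$ and $B/\lambda+\lambda/(2n)=\sqrt{2B/n}$. We obtain
$$\mathbb E\hat\gamma\le\theta:=\sqrt{\frac{2B}n}+\frac{8B'}{\log M}+3kM^{-1/4}.$$

Accept when $\hat\gamma\le\theta+\tau$. Condition 1 of Definition 3.1 then holds. If the absolute gap exceeds $\theta+2\tau$, then (4) gives $\mathbb E\hat\gamma>\theta+2\tau$, so condition 2 holds. The scheme therefore certifies $\theta+2\tau$.

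Finally, $k\le2B'$, $M^{-1/4}\le4/\log M$ and $\log M\ge\frac15\log N$. Hence $\theta+2\tau\le\sqrt{2B/n}+C_0B'/\log N$ for a universal $C_0$. $\square$

### A.6 Proof of Corollary 1

Suppose that $N\ge2$ runs suffice to estimate $\mu$. Let $n\ge800$, $k=3$ and $b_1=b_2=b_3=n/800$. Estimate $\mu$ for each member, and accept when all three estimates are at most $1/10$.

Members within budget have $\mu\le1/20$ by tightness, so they are accepted with probability at least $0.85$. If the absolute gap exceeds $9/20$, additivity gives a member with $\mu>3/20$, and the acceptance probability is at most $0.05$. Thus $\Gamma\le9/20$.

By (8), $p\le0.9$. Here $\Sigma=n/800$, so $\log(20N^3)\ge n/2400$. $\square$

### A.7 Proof of Theorem 4.1

Use the parameters of Assumption 1 with $\delta=\varepsilon/2$. For a training set $z$, let $\mathbf s\in\mathbb Z^d$ count the occurrences of each input, so that $\|\mathbf s\|_1=n$. Let $\operatorname{msb}:\mathbb Z_q\to\{0,1\}$ be the indicator of $\{q/2,\dots,q-1\}$. For $\mathbf A\in\mathbb Z_q^{d\times d}$ and $\mathbf o\in\mathbb Z_q^d$, define
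$$f_{\mathbf A,\mathbf o}(z,x)=\operatorname{msb}\big((\mathbf A\mathbf s+\mathbf o)_x\big).$$
Fix a polynomial-time construction of a circuit for this learner from $(\mathbf A,\mathbf o)$. Throughout, $\mathbf o$ is uniform and independent of the matrix.

**Nearly low-rank matrices give small information.** Let $\mathbf A=\mathbf U\mathbf C+\mathbf E$, where $\mathbf U\in\mathbb Z_q^{d\times\nu}$ and $\mathbf C\in\mathbb Z_q^{\nu\times d}$ are uniform and $\mathbf E\sim\chi^{d\times d}$, all independent. Compare the predictors
$$W=\operatorname{msb}(\mathbf A\mathbf s+\mathbf o),\qquad W'=\operatorname{msb}(\mathbf U\mathbf C\mathbf s+\mathbf o).$$
Each coordinate of $\mathbf E\mathbf s$ has absolute value at most $n^2$. Over the choice of $\mathbf o$, the two predictors therefore disagree at a given input with probability at most $2n^2/q$.

Let $\eta=\Pr_z(W\ne W')$, a function of the matrices and the offset. A union bound gives $\mathbb E[d\eta]\le2d^2n^2/q\le2/n$. Thus $d\eta\le1$ with probability at least $1-2/n$.

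Fix parameters with $d\eta\le1$. The predictor $W'$ is a function of $\mathbf C\mathbf s\in\mathbb Z_q^\nu$. Conditioning on whether $W=W'$ gives, for large $n$,
$$\operatorname{fCMI}(f_{\mathbf A,\mathbf o})\le H(W)\le\nu\log q+\log2+\eta d\log2\le n^\varepsilon.$$
This random learner therefore passes with probability at least $4/5-o(1)$.

**Uniform matrices pass.** Replace the columns of $\mathbf U\mathbf C+\mathbf E$ by uniform vectors one at a time. Given a challenge from Assumption 1 for one column, all other columns can be sampled using $\mathbf U$. The usual hybrid argument over the $d$ columns shows that the passing probability changes by a negligible amount.

Now let $\mathbf A$ be uniform, and put $\mathbf A'=\mathbf A+(q/2)\mathbf I$, which is also uniform. Take
$$f_1=f_{\mathbf A,\mathbf o},\qquad f_2=f_{\mathbf A',\mathbf o},\qquad f_3\equiv0.$$
Let $\rho_j$ be the probability that $f_j$ fails the audit, given $(\mathbf A,\mathbf o)$. Then $\rho_3\le1/5$ and $\mathbb E(\rho_1+\rho_2)\le2/5+o(1)$. By Markov's inequality, $\rho_1+\rho_2\le1/2$ with probability at least $1/5-o(1)$.

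**The vote overfits.** We have $f_2(z,x)=f_1(z,x)\oplus(\mathbf s_x\bmod2)$. The majority $f_1\wedge f_2$ therefore predicts 0 at inputs that occur exactly once in $z$, and agrees with $f_1$ at inputs that do not occur. A given training input is repeated with probability at most $n/d=1/n$, and the training inputs have total mass at most $1/n$. Hence
$$\operatorname{gap}(\operatorname{Maj}(f_1,f_2,f_3))\ge\frac1d\sum_x\Pr_z\big(f_1(z,x)=1\big)-\frac2n.$$

Over the choice of $(\mathbf A,\mathbf o)$, the $d$ summands are independent, lie in $[0,1]$ and have mean $1/2$. By Chebyshev's inequality, their average is at least $1/2-1/\sqrt n$ with probability at least $1-1/(4n)$. For large $n$, this event intersects the event $\rho_1+\rho_2\le1/2$. Any $(\mathbf A,\mathbf o)$ in the intersection gives the required learners. $\square$
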